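# RELAXED ERROR BOUNDS UNDER CONTINUOUS PERTURBATIONS AND DUALLY COMPACT CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and He (Pac. J. Optim. 17 (2021) 321–335) gave conditions under which error bounds for conic inequalities with a dually compact ordering cone survive calm perturbations, provided that the perturbed function is subsmooth or convex. We admit all continuous calm perturbations. The estimate that can survive them is a relaxed error bound, in which the right-hand side of the inequality varies and a multiple of the distance to the reference point is added to the residual. For continuous functions with equi-Lipschitz, uniformly subsmooth scalarizations, its radius is at least the distance $D_*$ from the origin to a weak* version of the conic subdifferential. The radius is at most $3D_*$ when the domain is separable or reflexive, and both bounds are attained. In arbitrary Banach spaces, dual compactness is necessary and sufficient for Lyusternik's theorem and the multiplier rule to hold, under Robinson's condition, for all continuous constraints that are Fréchet differentiable at the reference point. For the remaining cones, and for such constraints between Hilbert spaces, we find the exact Lipschitz modulus of the remainder at which the error bound can be lost.

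**Key words:** *error bound, conic inequality, continuous perturbation, dually compact cone, multiplier rule*

**Mathematics Subject Classification:** *49J52, 49J53, 90C31, 90C48*

## 1 Introduction

An error bound converts the violation of a constraint into a distance to the feasible set. Such estimates go back to Hoffman [13]. Since the data of a problem are seldom exact, much work has been devoted to their behavior under perturbations (see [8, 9, 14, 16, 21, 22]).

Throughout, $X$ and $Y$ are real Banach spaces, $K\ne Y$ is a closed convex cone in $Y$, and $y_1\le_K y_2$ means $y_2-y_1\in K$. We write $K^+$ for the dual cone and $\mathcal I_{K^+}$ for the set of its unit vectors. For a $Y$-valued function $F$ defined near $\bar x\in X$, put $S(F,y):=\{x\mid F(x)\le_K y\}$. The conic inequality
$$F(x)\le_K F(\bar x)\tag{CIE}$$
has a local error bound at $\bar x$ if, for some $\tau>0$ and all $x$ near $\bar x$,
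$$\tau\, d(x,S(F,F(\bar x)))\le d(F(x)-F(\bar x),-K).\tag{1.1}$$
The supremum of these $\tau$ is denoted by $\mathrm{Er}(F)$.

Zheng and Ng [21] measured a perturbation $H$ by
$$\|H\|_{\bar x}:=\limsup_{x\to\bar x}\frac{\|H(x)-H(\bar x)\|}{\|x-\bar x\|}$$
and studied the stability of (1.1) through a conic subdifferential $\partial_KF(\bar x)$. In the case $0\notin\mathrm{cl}(\partial_KF(\bar x))$ they assumed that $K$ has an interior point. Hu and He assumed only that $K$ is *dually compact* [20], that is, some compact set $C\subset Y$ satisfies
$$\|y^*\|\le\max_{h\in C}\langle y^*,h\rangle\quad\forall y^*\in K^+.\tag{1.2}$$
Put $M:=\max_{h\in C}\|h\|$ and $D:=d(0,\partial_KF(\bar x))$. In this case, [14, Theorems 3.3, 3.5 and 3.6] read as follows, with the terminology of that paper.

**Theorem 1.1.** *Let $K$ be dually compact, let $F$ be w-quasi-subsmooth at $\bar x$, and let $\|H\|_{\bar x}<D$. Assume that $F$ and $F+H$ have closed epigraphs. Then $\mathrm{Er}(F+H)\ge(D-\|H\|_{\bar x})/M$ in each of the following situations:*

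(i) *$X$ and $Y$ are Asplund spaces and $F+H$ is w-quasi-subsmooth at $\bar x$;*

(ii) *$F+H$ is continuous near $\bar x$ and quasi-subsmooth at $\bar x$;*

(iii) *$F+H$ is $K$-convex.*

Each of (i)–(iii) is an assumption on the perturbed function, and none follows from the size of $H$. It is natural to ask what remains when $H$ is merely continuous, and whether dual compactness is then the right assumption on $K$.

The estimate (1.1) itself does not remain. Take $F(x)=x_1$ on $\mathbb R^2$, $K=\mathbb R_+$, $\bar x=0$ and
$$G(x)=\mathrm{sign}(x_1)\,[\,|x_1|-x_2^2\,]_++x_1^3,$$
where $[t]_+:=\max\{t,0\}$. Then $\|G-F\|_{\bar x}=0$, but the point $(t^2,t)$ has residual $t^6$ and distance $t^2$ from the solution set.

We therefore say that $G$ has a *relaxed error bound* at $\bar x$ if there are $\tau>0$ and $c\ge0$ such that
$$\tau\,d(x,S(G,y))\le d(G(x)-y,-K)+c\|x-\bar x\|\quad\text{for all }(x,y)\text{ near }(\bar x,G(\bar x)).\tag{1.3}$$
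For $c=0$ this is Robinson's estimate [19]. At $x=\bar x$ it says that the nearby inequalities are solvable at a linear rate, a property known as semiregularity [6]. When $\|G\|_{\bar x}<\infty$, semiregularity is equivalent to (1.3) with some $\tau$ and $c$.

If one $\tau>0$ serves for every $c>0$, on a neighborhood depending on $c$, we say that $G$ has a *first-order error bound* at $\bar x$. This is enough for Lyusternik's theorem and for the multiplier rule. Finally, we define the radius
$$\mathcal R_c:=\inf\{\|H\|_{\bar x}\mid H\text{ is continuous near }\bar x,\ F+H\text{ has no relaxed error bound at }\bar x\}.$$

We prove three results.

Theorem 3.4 concerns scalarly subsmooth functions, a class that contains the continuous $K$-convex, the strictly differentiable and the locally Lipschitz quasi-subsmooth functions. It shows that $\mathcal R_c$ is governed by a weak* counterpart $D_*$ of $D$. One always has $\mathcal R_c\ge D_*$, and $\mathcal R_c\le3D_*$ if $X$ is separable or reflexive. The factor $3$ is attained. If $K$ is not dually compact, then $\mathcal R_c=0$ for every continuous $F$.

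Theorem 3.6 concerns a theorem of Halkin [11], by which the multiplier rule for finitely many constraints needs only continuity near the solution and differentiability at the solution. We show that, under Robinson's condition, this remains true for a cone $K$ and all Banach spaces $X$ if and only if $K$ is dually compact. For every other cone it fails even for Lipschitz data.

Theorem 3.7 says how much more is needed for those other cones. Under Robinson's condition, a first-order error bound holds whenever the remainder has Lipschitz modulus less than an explicit constant $E\ge D$. In Hilbert spaces it can fail when the modulus equals $E$.

## 2 Preliminaries

We write $B_X$ for the closed unit ball, $B(x,r)$ and $B[x,r]$ for open and closed balls, and $\mathrm{cl}^*$ for weak* closure. The distance to the empty set is $+\infty$. The number $\mathrm{lip}\,H(\bar x)$ is the infimum of the Lipschitz constants of $H$ on neighborhoods of $\bar x$. We often use the following two facts: $\langle y^*,y\rangle\le d(y,-K)$ for $y^*\in\mathcal I_{K^+}$, and $y\notin-K$ if and only if $\langle y^*,y\rangle>0$ for some $y^*\in\mathcal I_{K^+}$.

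The symbols $\partial$ and $N$ denote the Clarke subdifferential and normal cone [7]. With $\mathrm{epi}_K(F):=\{(x,y)\mid F(x)\le_Ky\}$, the constructions of [21] are
$$D_e^*F(x)(y^*):=\{x^*\mid(x^*,-y^*)\in N(\mathrm{epi}_K(F),(x,F(x)))\},\qquad \partial_KF(x):=D_e^*F(x)(\mathcal I_{K^+}).$$

The next two lemmas collect known facts.

**Lemma 2.1.** *Let $T$ be a bounded linear operator from a Banach space $Z$ to $Y$, and let $d_T:=\inf\{\|T^*y^*\|\mid y^*\in\mathcal I_{K^+}\}$. Then Robinson's condition $TZ+K=Y$ holds if and only if $d_T>0$. In this case:*

(i) *for each $\kappa>1/d_T$ there is a continuous $\varrho:Y\to Z$ with $T\varrho(y)+y\le_K0$ and $\|\varrho(y)\|\le\kappa\|y\|$ for all $y$;*

(ii) *if $z^*\in Z^*$ is nonnegative on $\{z\mid Tz\le_K0\}$, then $z^*+T^*y^*=0$ for some $y^*\in K^+$.*

*Proof.* Apart from the continuity of $\varrho$, these are the open mapping theorem and norm duality for convex processes [4, 18], and the Farkas lemma under Robinson's condition [3]. Put $\Sigma(y):=\{z\mid Tz+y\le_K0\}$. Since $\Sigma(y)+\Sigma(y'-y)\subset\Sigma(y')$, the multifunction $\Sigma$ is Lipschitz. Hence $y\mapsto\mathrm{cl}(\Sigma(y)\cap B(0,\kappa\|y\|))$ is lower semicontinuous on $Y\setminus\{0\}$, with nonempty closed convex values. Apply Michael's theorem [17] and put $\varrho(0)=0$. □

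**Lemma 2.2** (cf. [5, 20]). *The following are equivalent:*

(a) *$K$ is dually compact;*

(b) *$0\notin\mathrm{cl}^*\mathcal I_{K^+}$;*

(c) *$K+W=Y$ for some finite dimensional subspace $W$.*

*Moreover, (1.2) implies $\|y^*\|\ge1/M$ on $\mathrm{cl}^*\mathcal I_{K^+}$.*

*Proof.* A bounded weak* convergent net converges uniformly on compact sets. This gives the last assertion and (a)⇒(b). Under (b), there are $h_1,\dots,h_m$ with $\max_i|\langle y^*,h_i\rangle|\ge1$ on $\mathcal I_{K^+}$. Lemma 2.1, applied to the inclusion $T$ of their span $W$ into $Y$, gives (c). Under (c), the same lemma shows that (1.2) holds with $C=B_W/d_T$. □

## 3 Main Results

Write $F_{y^*}:=\langle y^*,F(\cdot)\rangle$. We call $F$ *scalarly subsmooth* at $\bar x$ if the following two conditions hold.

- On some ball around $\bar x$, the function $F$ is continuous and the functions $F_{y^*}$, $y^*\in\mathcal I_{K^+}$, have a common Lipschitz constant $\ell$.
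- For each $\eta>0$ there is $\delta>0$ such that
$$\langle x^*,u-v\rangle\le\langle y^*,F(u)-F(v)\rangle+\eta\|u-v\|\tag{3.1}$$
whenever $u,v\in B(\bar x,\delta)$, $y^*\in\mathcal I_{K^+}$ and $x^*\in\partial F_{y^*}(v)$.

Functions that are strictly differentiable at $\bar x$ have this property. So do $K$-convex functions that are continuous near $\bar x$, because their scalarizations are convex and uniformly bounded near $\bar x$.

Quasi-subsmoothness [21] is condition (3.1) for $x^*$ in bounded parts of $D_e^*F(v)(y^*)$. If $F$ is locally Lipschitz, the definition of a Clarke tangent vector $(h,k)$ to $\mathrm{epi}_K(F)$ at $(v,F(v))$ gives $F_{y^*}^\circ(v;h)\le\langle y^*,k\rangle$. Thus $\partial F_{y^*}(v)\subset D_e^*F(v)(y^*)$, and locally Lipschitz quasi-subsmooth functions are scalarly subsmooth as well.

For a scalarly subsmooth $F$ and small $\delta>0$, put
$$\Delta_\delta:=\bigcup\{\partial F_{y^*}(x)\mid x\in B(\bar x,\delta),\ y^*\in\mathcal I_{K^+}\},$$
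and define
$$\partial_K^wF(\bar x):=\bigcap_{\delta>0}\mathrm{cl}^*\Delta_\delta,\qquad D_*:=d(0,\partial_K^wF(\bar x)).$$
The set $\partial_K^wF(\bar x)$ is nonempty and weak* compact, so the distance is attained. If $F$ is strictly differentiable at $\bar x$ with derivative $A$, then
$$\partial_K^wF(\bar x)=A^*(\mathrm{cl}^*\mathcal I_{K^+})=\mathrm{cl}^*\partial_KF(\bar x).$$

Our negative results produce a strong form of failure. We say that $G$ *collapses* at $\bar x$ if there are $e\in Y$ and $\delta>0$ such that
$$x\in B(\bar x,\delta),\quad t\ge0,\quad G(x)+te\le_KG(\bar x)\quad\Longrightarrow\quad x=\bar x\text{ and }t=0.$$
Then $\bar x$ is an isolated solution, and $d(\bar x,S(G,G(\bar x)-te))\ge\delta$ for all $t>0$. In particular, $G$ has no relaxed error bound at $\bar x$.

In the proofs we assume, after translations, that $\bar x=0$ and that $F$, $G$ and $H$ vanish at $0$. We need three lemmas. The first solves a perturbed inequality along a fixed finite dimensional subspace.

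**Lemma 3.1.** *Let $F$ be scalarly subsmooth at $\bar x$ and let $0<s<D_*$. There are a finite dimensional subspace $V\subset X$ and $\delta>0$ with the following property. Suppose that $r\ge0$, $B[x,r]\subset B(\bar x,\delta)$, and $h:U:=x+rB_V\to Y$ is continuous with*
$$d(F(x)+h(u),-K)\le sr\quad\forall u\in U.$$
*Then $F(u)+h(u)\le_K0$ for some $u\in U$.*

*Proof.* Fix $\eta>0$ with $s+\eta<D_*$. The weak* open sets $\{x^*\mid\langle x^*,z\rangle>s+\eta\}$, $\|z\|=1$, cover $\partial_K^wF(\bar x)$. By compactness, finitely many of them cover $\mathrm{cl}^*\Delta_\delta$ for some $\delta$. Let $V$ be the span of the corresponding vectors $z$. Then
$$\|x^*|_V\|>s+\eta\quad\forall x^*\in\Delta_\delta.\tag{3.2}$$
Decrease $\delta$ so that (3.1) holds.

The case $r=0$ is trivial. Let $r>0$ and suppose that $U$ contains no solution. A finite partition of unity on $U$ gives $y_1^*,\dots,y_m^*\in\mathcal I_{K^+}$ and continuous $\psi_i\ge0$ such that $y^*(u):=\sum_i\psi_i(u)y_i^*$ satisfies
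$$\langle y^*(u),F(u)+h(u)\rangle>0\quad\forall u\in U.\tag{3.3}$$
After dividing each $\psi_i(u)$ by $\|y^*(u)\|$, we may assume that $y^*(u)\in\mathcal I_{K^+}$.

The sets $T(u):=\{x^*|_V\mid x^*\in\partial F_{y^*(u)}(u)\}$ are nonempty convex subsets of $\ell B_{V^*}$. If $u_k\to u$, the Lipschitz constant of $F_{y^*(u_k)}-F_{y^*(u)}$ is at most $\ell\sum_i|\psi_i(u_k)-\psi_i(u)|$, which tends to $0$. The sum rule and the closedness of the Clarke subdifferential therefore show that $T$ has a closed graph.

Apply Kakutani's theorem on $U\times\ell B_{V^*}$ to
$$(u,\xi)\mapsto\operatorname*{argmin}_{u'\in U}\langle\xi,u'-x\rangle\times T(u).$$
We obtain $u\in U$ and $x^*\in\partial F_{y^*(u)}(u)$ with $\langle x^*,x-u\rangle=r\|x^*|_V\|$. By (3.1) and (3.2), $\langle y^*(u),F(x)-F(u)\rangle\ge sr$. Hence
$$\langle y^*(u),F(u)+h(u)\rangle\le\langle y^*(u),F(x)+h(u)\rangle-sr\le0,$$
contrary to (3.3). □

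The second lemma is the source of the constant $3$.

**Lemma 3.2.** *Let $0<\theta<1/3$. Every sequence of unit vectors in $Y^*$ has a subsequence $\{y_n^*\}$ for which there are $e\in Y$ and a continuous $\gamma:[1,\infty)\to B_Y$ such that:*

(a) *$\langle y_n^*,e\rangle>0$ for all $n$;*

(b) *for each $t\ge1$ there is an integer $n\ge t$ with $\langle y_n^*,\gamma(t)\rangle\ge\theta$.*

*Proof.* By Baire's theorem, some $e$ lies in the kernel of no term of the sequence. Passing to a subsequence, and replacing $e$ by $-e$ if necessary, gives (a).

Choose $m\in\mathbb N$ with $3(\theta+2/m)<1$. Color a pair $i<j$ by the least $\lambda\in\{0,1/m,\dots,1\}$ for which
$$\|\lambda y_i^*+(1-\lambda)y_j^*\|\le\theta+2/m,$$
and call the pair good if there is no such $\lambda$. For $i<j<k$ and $\mu=1-\lambda$,
$$y_j^*=(\lambda y_i^*+\mu y_j^*)-(\lambda y_i^*+\mu y_k^*)+(\lambda y_j^*+\mu y_k^*).$$
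Since $\|y_j^*\|=1$, the three pairs cannot have the same color $\lambda$. By Ramsey's theorem we may pass to a subsequence in which every pair is good. Every convex combination of $y_n^*$ and $y_{n+1}^*$ then has norm greater than $\theta$.

It follows by separation in $\mathbb R^2$ that the image of $B_Y$ under $(y_n^*,y_{n+1}^*)$ meets $[\theta,\infty)^2$. Choose $v_n\in B_Y$ at which both functionals are at least $\theta$. Let $\gamma(n)=v_n$, and let $\gamma$ be affine on each interval $[n,n+1]$. Then (b) holds with $n=\lceil t\rceil$. □

The third lemma adapts the general position arguments of infinite dimensional topology (cf. [2]).

**Lemma 3.3.** *Suppose that $K$ is not dually compact and that $F$ is continuous near $\bar x$. Then there is $H$, continuous near $\bar x$, such that $\|H(x)\|\le3\|x-\bar x\|^2$ and $F+H$ collapses at $\bar x$.*

*Proof.* Fix $e\notin-K$ and a ball $B(0,\delta)$ on which $F$ is continuous. On $\Omega:=B(0,\delta)\setminus\{0\}$ choose a locally finite partition of unity $\{\psi_j\}_{j\in J}$ and points $z_j$ such that $\|F(x)-F(z_j)\|<\|x\|^2$ whenever $\psi_j(x)>0$.

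For nonempty finite sets $\sigma\subset J$ we choose unit vectors $b_\sigma$ by induction on the cardinality of $\sigma$. Let $W_\sigma$ be the span of $e$, the vectors $F(z_j)$ with $j\in\sigma$, and the vectors $b_{\sigma'}$ with $\emptyset\ne\sigma'\subsetneq\sigma$. By Lemma 2.2 we can take $b_\sigma\notin-K+W_\sigma$. Put $G(0):=0$ and
$$G(x):=\sum_j\psi_j(x)F(z_j)+\|x\|^2\sum_\sigma\Big(\prod_{j\in\sigma}\psi_j(x)\Big)b_\sigma\quad(x\in\Omega).$$
Both sums are locally finite, and
$$\sum_\sigma\prod_{j\in\sigma}\psi_j=\prod_j(1+\psi_j)-1<2.$$
Thus $H:=G-F$ is continuous and $\|H(x)\|\le3\|x\|^2$.

For $x\in\Omega$ let $\sigma:=\{j\mid\psi_j(x)>0\}$. Then $G(x)+te\in cb_\sigma+W_\sigma$ for some $c>0$, so $G(x)+te\notin-K$. For $x=0$ and $t>0$, the same conclusion follows from the choice of $e$. □

**Theorem 3.4.** *Let $F$ be scalarly subsmooth at $\bar x$.*

(i) *Let $H$ be continuous near $\bar x$, let $\|H\|_{\bar x}<\varepsilon<s<D_*$, and put $G:=F+H$. Then*
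$$(s-\varepsilon)\,d(x,S(G,y))\le d(G(x)-y,-K)+2\varepsilon\|x-\bar x\|\tag{3.4}$$
*for all $(x,y)$ near $(\bar x,G(\bar x))$. Consequently, $\mathcal R_c\ge D_*$.*

(ii) *Let $X$ be separable or reflexive. For every $\varepsilon>3D_*$ there is $H$, continuous near $\bar x$, such that $\|H\|_{\bar x}\le\varepsilon$ and $F+H$ collapses at $\bar x$. Consequently,*
$$D_*\le\mathcal R_c\le3D_*.\tag{3.5}$$

(iii) *Let $X$ be any Banach space. If $K$ is not dually compact, then $\mathcal R_c=D_*=0$. If $K$ satisfies (1.2), then $D/M\le D_*\le\mathcal R_c\le MD_*$.*

*Proof.* (i) Take $V$ and $\delta$ from Lemma 3.1. Decrease $\delta$ so that $H$ is continuous and $\|H(u)\|\le\varepsilon\|u\|$ on $B(0,\delta)$. Put
$$r:=\frac{d(G(x)-y,-K)+2\varepsilon\|x\|}{s-\varepsilon}.$$
For $(x,y)$ near $(0,0)$ we have $B[x,r]\subset B(0,\delta)$. For $u\in x+rB_V$,
$$d(F(x)+H(u)-y,-K)\le d(G(x)-y,-K)+\varepsilon(2\|x\|+r)=sr.$$
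Lemma 3.1 with $h=H-y$ gives a point of $S(G,y)$ in $x+rB_V$. This proves (3.4).

(ii) Take $x^*\in\partial_K^wF(0)$ with $\|x^*\|=D_*$. For a small $\delta_0>0$, the point $(x^*,0)$ lies in the weak* closure of the bounded set
$$\{(u^*,\|u\|)\mid\|u\|<\delta_0,\ u^*\in\partial F_{y^*}(u),\ y^*\in\mathcal I_{K^+}\}.$$
It is the limit of a sequence from this set, by metrizability in the separable case and by the Eberlein–Šmulian theorem in the reflexive case. Hence there are $x_n\to0$, $y_n^*\in\mathcal I_{K^+}$ and $x_n^*\in\partial F_{y_n^*}(x_n)$ with $x_n^*\xrightarrow{w^*}x^*$.

Choose $\theta<1/3$ and $\eta>0$ with $\varepsilon\theta>D_*+2\eta$, and take $\delta$ as in (3.1). Pass to the subsequence given by Lemma 3.2, with its $e$ and $\gamma$. For $x\in\Omega:=B(0,\delta)\setminus\{0\}$, inequality (3.1) with $u=x$ and $v=x_n$ yields
$$\liminf_{n\to\infty}\langle y_n^*,F(x)\rangle\ge\langle x^*,x\rangle-\eta\|x\|\ge-(D_*+\eta)\|x\|.$$
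The functions $F_{y_n^*}$ are equi-Lipschitz. So each point of $\Omega$ has a neighborhood and an index $n_0$ such that
$$\langle y_n^*,F(x)\rangle\ge-(D_*+2\eta)\|x\|\tag{3.6}$$
for all $x$ in that neighborhood and all $n\ge n_0$. Averaging these indices by a partition of unity, we get a continuous $\nu:\Omega\to[1,\infty)$ such that (3.6) holds whenever $n\ge\nu(x)$.

Define $H(0):=0$ and
$$H(x):=\varepsilon\|x\|\,\gamma(\nu(x))\quad(x\in\Omega).$$
Then $H$ is continuous and $\|H\|_{\bar x}\le\varepsilon$. Given $x\in\Omega$, choose $n\ge\nu(x)$ with $\langle y_n^*,\gamma(\nu(x))\rangle\ge\theta$. For every $t\ge0$,
$$\langle y_n^*,F(x)+H(x)+te\rangle\ge(\varepsilon\theta-D_*-2\eta)\|x\|>0.$$
Since also $e\notin-K$, the function $F+H$ collapses at $0$.

(iii) The first assertion follows from Lemma 3.3 and (i). Suppose that (1.2) holds. We pass to the limit as in the proof of [14, Theorem 3.5]. Take $x^*\in\partial_K^wF(0)$ with $\|x^*\|=D_*$. There are nets $x_\alpha\to0$, $y_\alpha^*\in\mathcal I_{K^+}$ and $x_\alpha^*\in\partial F_{y_\alpha^*}(x_\alpha)$ with $x_\alpha^*\xrightarrow{w^*}x^*$ and $y_\alpha^*\xrightarrow{w^*}y^*\in K^+$. Lemma 2.2 gives $\|y^*\|\ge1/M$, and (3.1) gives
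$$\langle x^*,x\rangle\le\langle y^*,F(x)\rangle+o(\|x\|).\tag{3.7}$$
Thus $(x^*,-y^*)$ is a Fréchet normal, and hence a Clarke normal, to $\mathrm{epi}_K(F)$ at $(0,0)$. So $x^*/\|y^*\|\in\partial_KF(0)$ and $D\le MD_*$.

If $\varepsilon>MD_*$, choose a unit vector $e$ with $\varepsilon\langle y^*,e\rangle>D_*$. By (3.7), $F+\varepsilon\|\cdot\|e$ collapses at $0$. Therefore $\mathcal R_c\le MD_*$. □

The lower bound in (3.5) is attained for $F(x)=x$ on $\mathbb R$ with $K=\mathbb R_+$. The upper bound is attained too, and by a linear function.

**Example 3.5.** Let $Y=\ell_1$, with unit vectors $e_0,e_1,\dots$, and write $\Lambda(v):=\sum_{j\ge0}v_j$. Put
$$a_n(v):=\tfrac13(4v_n-\Lambda(v))\quad(n\ge1),\qquad K:=\{v\mid a_n(v)\ge0\ \forall n\ge1\}.$$
Then $a_n\in\mathcal I_{K^+}$, and $\|a_n+a_m\|=2/3$ for $n\ne m$. Let $X$ be $\ell_1$ with the norm $\max\{|\Lambda(x)|,\|x\|_1/2\}$, let $F(x)=x$, and let $\bar x=0$. Since $a_n\xrightarrow{w^*}-\Lambda/3$, we have $D_*\le1/3$. We show that $\mathcal R_c\ge1$.

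The union $J$ of the segments $I_n:=\{e_0+t(e_0-e_n)\mid0\le t\le1/2\}$, $n\ge1$, lies in the unit sphere of $X$. Every continuous $g:J\to J$ has a fixed point. Indeed, choose $n$ with $g(e_0)\in I_n$, and let $\pi:J\to I_n$ be the retraction that sends the other segments to $e_0$. The map $\pi\circ g$ has a fixed point in $I_n$, and this point is also fixed by $g$.

Given a continuous $h:J\to B_Y$, put
$$g(x):=e_0+\tfrac34\sum_{n\ge1}\big[a_n(h(x))-\tfrac13\big]_+(e_0-e_n).$$
At most one term is nonzero, because $\|a_n+a_m\|=2/3$. Hence $g$ maps $J$ continuously into $J$. At a fixed point $x$,
$$a_m(x)=-\tfrac13-\big[a_m(h(x))-\tfrac13\big]_+\le-a_m(h(x))\quad\forall m\ge1,$$
that is, $x+h(x)\le_K0$.

Now let $H$ be continuous near $0$, with $H(0)=0$ and $\|H\|_{\bar x}<\varepsilon<1$, and put $G:=F+H$. For small $y\ne0$, apply the above to $h(x)=(H(rx)-y)/r$ with $r=\|y\|/(1-\varepsilon)$. This gives $(1-\varepsilon)d(0,S(G,y))\le\|y\|$.

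Since $S(G,y-k)\subset S(G,y)$ for $k\in K$, we may replace $\|y\|$ here by $d(-y,-K)$. As $\|G(x)\|\le3\|x\|$ near $0$, inequality (1.3) follows with $\tau=1-\varepsilon$ and $c=4$. Thus $\mathcal R_c\ge1$, and (3.5) gives $\mathcal R_c=3D_*=1$.

We turn to differentiable constraints. Let $G$ be Fréchet differentiable at $\bar x$, put $A:=G'(\bar x)$, and assume Robinson's condition $AX+K=Y$. Consider Lyusternik's theorem and the multiplier rule in the following form.

**(L)** The contingent cone to $S(G,G(\bar x))$ at $\bar x$ is $\{h\mid Ah\le_K0\}$.

**(MR)** If $f:X\to\mathbb R$ is Fréchet differentiable at $\bar x$ and has a local minimum on $S(G,G(\bar x))$ at $\bar x$, then $f'(\bar x)+A^*y^*=0$ for some $y^*\in K^+$.

A first-order error bound implies (L). Indeed, if $Ah\le_K0$, then the residual at $\bar x+th$ is $o(t)$, and so is the distance to the solution set. The other inclusion holds because $K$ is closed. In turn, (L) implies (MR) by Lemma 2.1(ii).

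**Theorem 3.6.** *Let $\mathcal G$ be the class of all triples $(X,G,\bar x)$ such that $X$ is a Banach space, $G$ is a $Y$-valued function that is continuous near $\bar x\in X$ and Fréchet differentiable at $\bar x$, and $G'(\bar x)X+K=Y$. The following are equivalent.*

(i) *$K$ is dually compact.*

(ii) *Every member of $\mathcal G$ has a first-order error bound.*

(iii) *Every member of $\mathcal G$ satisfies* (L).

(iv) *Every member of $\mathcal G$ satisfies* (MR).

(v) *Every member of $\mathcal G$ with $G$ Lipschitz near $\bar x$ satisfies* (MR) *for linear $f$.*

*Proof.* Assume (i). For $F=G'(\bar x)$, Lemmas 2.1 and 2.2 give $D_*>0$. Theorem 3.4(i), with $H=G-F$ and $\varepsilon$ arbitrarily small, gives (ii) with any $\tau<D_*$. The implications (ii)⇒(iii)⇒(iv) were noted above, and (iv)⇒(v) is trivial.

Suppose that $K$ is not dually compact. We construct a counterexample to (v). Let $\lambda$ be the least cardinality of a subset of $Y$ whose algebraic span $W$ satisfies $K+W=Y$. By Lemma 2.2, $\lambda$ is infinite. Regard $\lambda$ as an initial ordinal, and choose such a family $\{a_\alpha\}_{\alpha<\lambda}$ in $B_Y$ with $a_0=0$.

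By transfinite induction choose unit vectors
$$b_\alpha\notin-K+W_\alpha,\qquad W_\alpha:=\mathrm{span}\big(\{a_\beta\mid\beta\le\alpha\}\cup\{b_\beta\mid\beta<\alpha\}\big).$$
This is possible because $W_\alpha$ is spanned by fewer than $\lambda$ vectors. Let $X:=\ell_1(\lambda)$ and $Ax:=\sum_\alpha x_\alpha a_\alpha$. Then $AX+K=Y$.

For $\theta>0$ define $(Q_\theta x)_\alpha:=\mathrm{sign}(x_\alpha)[\,|x_\alpha|-\theta\,]_+$. If $0<\|x\|<1$, there is a unique $\theta>0$ with $\|Q_\theta x\|=\|x\|-\|x\|^2$. Put $P(x):=Q_\theta x$, and let $P(0):=0$. For $x\ne0$, the vector $P(x)$ is nonzero and finitely supported, and $\|x-P(x)\|=\|x\|^2$.

The map $P$ is Lipschitz on $B(0,1)$. To see this, let $\theta$ and $\theta'$ correspond to nonzero points $x$ and $x'$. The map $Q_\theta$ is nonexpansive, and the moduli of the coordinates of $Q_\theta x'$ are monotone in $\theta$. Therefore
$$\|Q_\theta x'-Q_{\theta'}x'\|=\big|\|Q_\theta x'\|-\|P(x')\|\big|\le\|x-x'\|+\big|\|P(x)\|-\|P(x')\|\big|\le2\|x-x'\|.$$
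Hence $\|P(x)-P(x')\|\le3\|x-x'\|$. The case $x'=0$ is clear.

Define on $B(0,1)$
$$G(x):=AP(x)+\|x\|\sum_\alpha|P(x)_\alpha|\,b_\alpha.$$
Then $G$ is Lipschitz and $\|G(x)-Ax\|\le2\|x\|^2$, so $(X,G,0)\in\mathcal G$. If $x\ne0$ and $\alpha$ is the largest index in the support of $P(x)$, then $G(x)\in cb_\alpha+W_\alpha$ for some $c>0$. Thus $G(x)\notin-K$.

So $0$ is an isolated solution, and it is a local minimizer of $f(x):=x_0$ on the solution set. Since $a_0=0$, the functional $f+A^*y^*$ takes the value $1$ at the zeroth unit vector for every $y^*$. Hence (v) fails. □

When $K$ is not dually compact, some condition on the remainder $G-A$ is therefore needed. For a bounded linear operator $A$ with $AX+K=Y$, put
$$E:=\sup\big\{s\ge0\ \big|\ 0\notin\mathrm{cl}^*\{y^*\in\mathcal I_{K^+}\mid\|A^*y^*\|\le s\}\big\}.$$
For $F=A$ we have $D=d_A$, and clearly $E\ge D$. By Lemma 2.2, $E=+\infty$ if $K$ is dually compact, and $E\le\|A\|$ otherwise.

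**Theorem 3.7.** *Let $A:X\to Y$ be a bounded linear operator with $AX+K=Y$.*

(i) *If $G$ is Fréchet differentiable at $\bar x$, $G'(\bar x)=A$ and $\mathrm{lip}(G-A)(\bar x)<E$, then $G$ has a first-order error bound at $\bar x$. In particular,* (L) *and* (MR) *hold.*

(ii) *Let $X$ and $Y$ be Hilbert spaces, and suppose that $K$ is not dually compact. Then there is a function $G$, Fréchet differentiable on a ball around $\bar x$ and of class $C^\infty$ on that ball with $\bar x$ removed, such that*
$$G'(\bar x)=A,\qquad\mathrm{lip}(G-A)(\bar x)=E,$$
*and $G$ collapses at $\bar x$. If $Ah\le_K0$ for some $h\ne0$, then both* (L) *and* (MR) *fail for $G$.*

*Proof.* (i) We combine the iteration of Graves [10] with Brouwer's theorem, in the manner of Krasnosel'skii's fixed point theorem. Let $H:=G-A$, and choose
$$\mathrm{lip}\,H(0)<L<s<s'<E.$$
The set $Z:=\mathrm{cl}^*\{y^*\in\mathcal I_{K^+}\mid\|A^*y^*\|\le s'\}$ is a weak* compact subset of $K^+\setminus\{0\}$, and $A^*$ does not vanish on it by Lemma 2.1. By compactness, there are a finite dimensional subspace $V\subset X$ and $R>0$ with $R\|(A^*y^*)|_V\|\ge1$ on $Z$.

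Give $X\times V$ the norm $\max\{s'\|u\|,\|v\|/R\}$, and let $T(u,v):=A(u+v)$. Then
$$\|T^*y^*\|=\|A^*y^*\|/s'+R\|(A^*y^*)|_V\|\ge1\quad\forall y^*\in\mathcal I_{K^+}.$$
Lemma 2.1(i) with $\kappa=s'/s$ gives continuous maps $\varrho_1:Y\to X$ and $\varrho_2:Y\to V$ such that
$$A(\varrho_1(w)+\varrho_2(w))+w\le_K0,\qquad\|\varrho_1(w)\|\le\|w\|/s,\qquad\|\varrho_2(w)\|\le\kappa R\|w\|.\tag{3.8}$$

Put $\beta:=\max\{1/s,\kappa R\}/(1-L/s)$, and fix $0<c\le1/(2\beta)$. Choose $\delta>0$ so that $H$ is $L$-Lipschitz and $\|H(u)\|\le c\|u\|$ on $B(0,\delta)$. Given $(x,y)$, choose $w$ with $G(x)-y\le_Kw$ and $\|w\|\le2d(G(x)-y,-K)$, and put
$$r:=2\beta(\|w\|+2c\|x\|).$$
For $(x,y)$ near $(0,0)$ we have $B[x,2r]\subset B(0,\delta)$.

For $v\in rB_V$ define $u_0:=0$, $w_0:=w+H(x+v)-H(x)$, and
$$u_{k+1}:=u_k+\varrho_1(w_k),\qquad w_{k+1}:=H(x+v+u_{k+1})-H(x+v+u_k).$$
We have $\beta\|w_0\|\le\beta(\|w\|+2c\|x\|+cr)\le r$. By induction, $\|u_k\|\le r$ and $\|w_k\|\le(L/s)^k\|w_0\|$. Hence
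$$u(v):=\lim_ku_k\qquad\text{and}\qquad g(v):=\sum_k\varrho_2(w_k)$$
exist, the convergence is uniform in $v$, and $g$ maps $rB_V$ continuously into itself.

Let $v$ be a fixed point of $g$, and put $u:=u(v)$. Summing the first relation of (3.8) over all $w_k$ gives
$$A(u+v)+w+H(x+u+v)-H(x)\le_K0.$$
Thus $G(x+u+v)\le_KG(x)-w\le_Ky$, and
$$d(x,S(G,y))\le2r\le8\beta\big(d(G(x)-y,-K)+c\|x\|\big).$$
Since $\beta$ does not depend on $c$, this proves (i).

(ii) Identify $X$ and $Y$ with their duals. By the definition of $E$, we can choose inductively $y_n\in\mathcal I_{K^+}$ with
$$\|A^*y_n\|\le E+1/n,\qquad|\langle y_n,y_j\rangle|+|\langle A^*y_n,A^*y_j\rangle|\le4^{-n}\quad(j<n).$$
The off-diagonal parts of the Gram matrices of $\{y_n\}$ and $\{A^*y_n\}$ are Hilbert–Schmidt operators of norm less than $1/2$. Hence $\{y_n\}$ has a biorthogonal sequence $\{b_n\}$ whose Gram matrix is the inverse of that of $\{y_n\}$. This inverse is the identity plus a compact operator.

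Write $\xi_n(x):=\langle y_n,Ax\rangle$. The compressions of a compact operator to the indices $n\ge m$ tend to zero in norm. So there are $\varepsilon_m\to0$ such that
$$\Big\|\sum_{n\ge m}t_nb_n\Big\|^2\le(1+\varepsilon_m)^2\sum_{n\ge m}t_n^2,\qquad\sum_{n\ge m}\xi_n(x)^2\le(E+\varepsilon_m)^2\|x\|^2.\tag{3.9}$$

We cancel the tail of $\{\xi_n(x)\}$ with a logarithmic cutoff. Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,4]$ and $1$ on $[6,\infty)$. For $0<\|x\|<1/2$ put
$$q_n(x):=4^{-n}+\sum_{j\ge n}\xi_j(x)^2,\qquad\phi_n(x):=\phi\Big(\frac{\ln q_n(x)}{\ln\|x\|}\Big).$$
Let $e:=\sum_n2^{-n}b_n$, and define $G:=A+H$, where $H(0):=0$ and
$$H(x):=\|x\|^2e-\sum_n\phi_n(x)\xi_n(x)b_n.$$

The numbers $q_n(x)$ decrease to $0$. Thus each $x\ne0$ has a neighborhood on which $\phi_n\equiv1$ for all large $n$, and $H$ is of class $C^\infty$ there. Moreover, for each $x\in B(0,1/2)$ and all large $n$,
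$$\langle y_n,G(x)+te\rangle=2^{-n}(\|x\|^2+t).$$
So $G$ collapses at $0$.

It remains to estimate $H$ and $H'$. Below, $C_1,C_2,C_3$ are constants independent of $x$ and $n$. Put $r:=\|x\|$, and let $m$ be the first index with $q_m(x)\le r^4$. Since $4^{-m}\le r^4$, we have $m\to\infty$ as $r\to0$. For $n<m$, the function $\phi_n$ vanishes near $x$. By (3.9), $\|H(x)\|\le C_1r^2$, so $H'(0)=0$.

For $x\ne0$ and $\|h\|\le1$,
$$H'(x)h=2\langle x,h\rangle e-\sum_{n\ge m}\phi_n(x)\xi_n(h)b_n-\sum_{n\in I}\xi_n(x)\,(\phi_n'(x)h)\,b_n,\tag{3.10}$$
where $I:=\{n\mid r^6\le q_n(x)\le r^4\}$ is a finite interval of integers. The first term is $O(r)$. The second has norm at most $(1+\varepsilon_m)(E+\varepsilon_m)$.

For the third term, (3.9) gives $\|q_n'(x)\|\le C_2q_n(x)^{1/2}$. For $n\in I$ we also have $|\ln q_n(x)|\le6|\ln r|$ and $q_n(x)^{1/2}\le r$. Therefore
$$\|\phi_n'(x)\|\le\frac{C_3}{q_n(x)^{1/2}\,|\ln r|}.$$
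Omitting the argument $x$, we have
$$\frac{\xi_n^2}{q_n}\le1-\frac{q_{n+1}}{q_n}\le\min\Big\{1,\ \ln\frac{q_n}{q_{n+1}}\Big\}.$$
Use the first bound for the last element of $I$ and the second bound for the others. This gives
$$\sum_{n\in I}\frac{\xi_n^2}{q_n}\le1+\ln\frac{r^4}{r^6}=1+2|\ln r|.$$
By (3.9), the third term of (3.10) is $O(|\ln r|^{-1/2})$.

Hence $\limsup_{x\to0}\|H'(x)\|\le E$, and the mean value inequality gives $\mathrm{lip}\,H(0)\le E$. Strict inequality is excluded by (i).

Finally, let $h\ne0$ satisfy $Ah\le_K0$. Since $0$ is an isolated solution, (L) fails. For $f=-\langle h,\cdot\rangle$, a multiplier $y^*$ would give $\|h\|^2=\langle y^*,Ah\rangle\le0$. So (MR) fails as well. □

**Remark 3.8.** In [14] the constant $M$ enters the estimate of the modulus, but the lower bound $D$ for the radius does not involve it. Under continuous perturbations, $M$ does affect the radius. Let $F$ be the identity of a separable space $Y$, let $K$ be dually compact, and let $M_K$ be the infimum of the constants $M$ allowed by (1.2). Then $D=1$. Lemma 2.2 and the argument for (3.2) give $D_*=1/M_K$, and so
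$$1/M_K\le\mathcal R_c\le3/M_K.$$
For the cone $K=\{(t,z)\mid a\|z\|\le t\}$, $a>0$, in the Hilbert space $\mathbb R\times\ell_2$, one has $M_K=\sqrt{1+a^2}$. Thus $\mathcal R_c/D$ can be arbitrarily small even when $K$ has an interior point.

**Remark 3.9.** The use of Brouwer's theorem in place of strict differentiability is classical [11, 12]; see [6] for its relation to semiregularity. A dually compact cone has nonempty interior in a closed subspace of finite codimension [5], so the implication (i)⇒(iv) of Theorem 3.6 is essentially within that classical theory. For $K=\{0\}$, the converse reflects the failure of Brouwer's theorem in infinite dimensions, which persists for Lipschitz maps [1]. The contribution of Theorem 3.6 is the converse for every closed convex cone in every Banach space. The radius theorems of [8, 9, 16] concern the unrelaxed estimate (1.1) and its set-valued form, so they measure a different quantity from $\mathcal R_c$.

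**Remark 3.10.** The Lyusternik–Graves–Milyutin theorem (see [15]) gives (L) and (MR) when $\mathrm{lip}(G-A)(\bar x)<D$. Theorem 3.7 replaces $D$ by $E$, which can be much larger.

- For $K=\{0\}$ in infinite dimensional Hilbert spaces, $D^2$ is the bottom of the spectrum of $AA^*$, whereas $E^2$ is the bottom of its essential spectrum.
- If $K=L^2_+[0,1]$ and $A$ is a compact perturbation of the identity of $L^2[0,1]$ that satisfies Robinson's condition, then $E=1$, however small $D$ may be.

We have not determined the exact threshold outside Hilbert spaces, nor whether (3.5) holds when $X$ is neither separable nor reflexive.
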